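\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{pf}[1][Proof]
  {\par\noindent{\bf #1.}\quad}{\hfill$\diamondsuit$\par\medskip}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{On recurrent states of hyperedge switching: a short proof\\
(with an application to Social Balance)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hyperedge switching process, a move complements the contents of a
hyperedge that holds at least one ball. The main theorem of Istrate's
paper on social balance \cite{ist09} states that recurrence for this
process can be tested in polynomial time on connected hypergraphs whose
edges all have at least three vertices. In this note:
\begin{enumerate}
\item We give a short, self-contained proof, which follows just three
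vertices of one edge.
\item The proof applies to all finite connected hypergraphs, whatever
their edge sizes, and it decides reachability as well as recurrence.
\item We show that the reachability criterion in the original proof
needs a correction, and we supply it.
\end{enumerate}
As an application we determine reachability for the triad dynamics on
graphs that have a connected triadic dual and an edge lying in at least
three triangles.
\end{abstract}

\section{Introduction}

Many discrete dynamical systems evolve by adding vectors over
$\mathbf Z_2$, under a local rule that says which additions are allowed.
Linear algebra gives a necessary condition for one state to be reachable
from another, and the question is how much more the local rule forbids.
We consider this question for the \emph{hyperedge switching process}, a
hypergraph version of annihilating walks. Istrate \cite{ist09} introduced
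it as the dual of the social balance dynamics of Antal, Krapivsky and
Redner \cite{akr}.

The main result of that paper \cite[Theorem 2]{ist09} is that recurrence
from a nonempty state is decidable in polynomial time on connected
hypergraphs with no edges of size one or two. Its proof is an induction
on the number of edges. An edge is deleted, the remaining components are
sorted into four types, and four cases are treated, with schedules of up
to seven stages. We know of no other proof. Moreover, the criterion that
this induction is meant to establish fails on some hypergraphs covered by
the theorem (Remark~\ref{counter}).

Several related results are known. Goldwasser, Wang and Wu \cite{gww}
studied reachability in the lit-only $\sigma^+$-game, where the switched
sets are the closed neighborhoods of a graph. Istrate \cite{ist15}
treated an analogue of the process modulo an odd number, again for edges
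of size at least three and by a case analysis. For the process considered
here, Istrate, Bonchi\c{s} and Marin characterized when the empty state
is reachable \cite[Theorem 7]{ibm}. They asked for the complexity of
reachability and recurrence on general connected hypergraphs
\cite[Open problem 1]{ibm}.

We show that both problems are solvable in polynomial time on every
finite connected hypergraph (Theorem~\ref{main}). This contains the
theorem of \cite{ist09} and answers the question of \cite{ibm}. The idea
is as follows. If exactly one of two vertices of an edge $e$ is occupied,
then $e$ can be switched back and forth indefinitely. It can therefore
supply a ball along any chain of edges that keeps those two vertices
different. Given three vertices of $e$, every edge is served in this way
by one of the three pairs, and we use the pairs one after another.

The linear system, and the device of sending a ball along a path and then
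undoing the path, come from \cite{ist09}. For odd moduli, \cite{ist15}
uses a pair of vertices to keep a single edge usable, and excludes a
Garden of Eden state, as we must. The symmetry between complementation
and time reversal used below is also present in the lit-only
$\sigma^+$-game, and the argument for ordinary graphs is standard. What
we add is the removal of twins and the use of three pairs, which replaces
the induction on the hypergraph.

\section{Preliminaries}

Let $H=(V,E)$ be a finite hypergraph. Edges are nonempty subsets of $V$
and may be repeated. An edge of size one is a \emph{loop}. A
\emph{chain} is a sequence of edges in which consecutive edges intersect.
We assume throughout that $H$ is \emph{connected}, that is, any two
distinct vertices are joined by a chain.

\begin{definition}
A \emph{state} is a set $x\subseteq V$, the set of vertices holding a
ball. We write $+$ for symmetric difference. If an edge $f$ meets $x$,
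then \emph{switching} $f$ is a legal move $x\to x+f$. We write
$x\reach y$, and call $y$ \emph{reachable} from $x$, if zero or more
moves lead from $x$ to $y$. A state is \emph{recurrent} for the initial
state $w_1$ if it is reachable from every state reachable from $w_1$.
\end{definition}

This wording of recurrence follows \cite{ist15}. It agrees with the one
by infinite paths in \cite{ist09}, where the empty state is treated as a
fixed point.

Let $W$ be the span of the edges over $\mathbf Z_2$, and put
\[
 A=w_1+W .
\]
No move enters or leaves $A$, and membership in $A$ can be tested by
Gaussian elimination.

\begin{definition}
A set \emph{splits} a pair $pq$ of distinct vertices if it contains
exactly one of $p,q$.
\end{definition}

We will use two evident facts. A sum $x+y$ splits a pair if and only if
exactly one of $x,y$ does. Of the three pairs formed by three vertices,
any set splits either none or exactly two.

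\section{Twins and annihilating walks}\label{twins}

\begin{definition}
Two distinct vertices are \emph{twins} if neither $w_1$ nor any edge
splits them. The instance $(H,w_1)$ is \emph{reduced} if it has no twins.
\end{definition}

No state of $A$ splits a pair of twins. Hence deleting one of the two
from $V$, from all edges and from all states maps $A$ bijectively onto
the corresponding coset of the smaller hypergraph. The deletion preserves
connectivity, and it does not affect whether an edge meets a state of
$A$. So the process on $A$ is unchanged, and fewer than $|V|$ deletions
give an equivalent reduced instance.

\begin{remark}\label{counter}\rm
Twins matter even when all edges are large. Take vertices $i,i'$ for
$1\le i\le4$, edges $e_i=\{i,i',i+1,(i+1)'\}$ for $1\le i\le 3$, and
$w_1=\{1,1'\}$. The reduced instance is a single ball walking on a path,
so only the four states $\{i,i'\}$ are reachable. In particular
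$w_1+e_2\in A$ is not reachable. This contradicts
\cite[Proposition 4]{ist09}, according to which all of $A$ is reachable
from a nonempty $w_1$ when $H$ is connected and all edges have size at
least three. The theorem of \cite{ist09} is nevertheless true, with the
modified algorithm given below.
\end{remark}

\section{Recurrent states for hyperedge switching}

\begin{theorem}\label{main}
There is a polynomial time algorithm that, given a finite connected
hypergraph $H$ and states $w_1,w_2$, decides whether $w_2$ is reachable
from $w_1$ and whether $w_2$ is recurrent for $w_1$.
\end{theorem}

The algorithm is read off from the following description of
reachability.

\begin{theorem}\label{structure}
Let $H$ be connected, let $(H,w_1)$ be reduced, and let $x,y\in A$ be
distinct.
\begin{enumerate}
\item If every edge has at most two vertices, then $x\reach y$ if and
only if $|y|\le|x|$.
\item If some edge has at least three vertices, then $x\reach y$ if and
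only if $x\ne\emptyset$ and $y\ne V$.
\end{enumerate}
\end{theorem}

\begin{pf}
{\bf Part 1.} No move increases the number of balls, so the condition is
necessary. Exchanging the contents of two adjacent vertices either is a
move or does nothing. Since $H$ is connected, these exchanges generate
all permutations of $V$, so a state reaches every state of the same size.
If $H$ has a loop, we can bring balls to it and remove them one at a
time. If not, then $|x|\equiv|y|\pmod 2$, and we can bring balls to the
ends of an edge and remove them two at a time. Either way $|y|\le|x|$ is
sufficient.

\medskip\noindent
{\bf Part 2.} Every move needs an occupied vertex and empties it. So no
move starts at $\emptyset$ or ends at $V$, and the conditions are
necessary. Assume from now on that $x\ne\emptyset$ and $y\ne V$.

\begin{proposition}\label{enter}
For every pair $P$ of vertices, $x$ reaches a state that splits $P$, and
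$y$ is reachable from a state that splits $P$.
\end{proposition}

\begin{pf}
If no edge splits $P$, then $w_1$ does, because the instance is reduced.
In that case $x$ and $y$ themselves split $P$. So suppose that an edge
$f$ splits $P$.

Call an edge \emph{usable} if it meets some state reachable from $x$.
Some edge is usable, as $x\neq\emptyset$. An edge that intersects a
usable edge $g$ is usable too, since a common vertex is occupied either
just before or just after $g$ is switched. By connectivity $f$ is usable.
The state just before or just after switching $f$ splits $P$.

The same argument shows that the nonempty state $V+y$ reaches a state $z$
that splits $P$. If $u\to v$ is a move, then so is $V+v\to V+u$, by the
same edge. Hence $V+z\reach y$, and $V+z$ splits $P$.
\end{pf}

Fix an edge $e$ with three distinct vertices $a,b,c$, and let $P$ be one
of the pairs $ab,ac,bc$. Call an edge $f$ \emph{free for $P$} if there is
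a chain $e=g_0,g_1,\dots,g_k=f$ none of whose edges splits $P$.

\begin{proposition}\label{free}
If a state $u$ splits $P$ and $f$ is free for $P$, then $u\reach u+f$.
\end{proposition}

\begin{pf}
We use induction on $k$, for all such $u$ at once. If $f$ meets $u$, one
move suffices. This covers $k=0$, because $P\subseteq e$. Otherwise put
$g=g_{k-1}$. Then $f$ meets $u+g$, and
\[
 u\ \reach\ u+g\ \to\ u+g+f\ \reach\ u+f .
\]
The outer steps hold by induction, since $u$ and $u+g+f$ both split $P$.
\end{pf}

The state $u+f$ again splits $P$. Therefore, \emph{to a state that splits
$P$ we may add any sum of edges free for $P$}. We need two observations
about free edges.

\begin{itemize}
\item \emph{Every edge is free for one of $ab,ac,bc$.} Take a shortest
chain from $e=g_0$ to it. The edge $e$ splits none of the three pairs,
and the edges after $g_1$ are disjoint from $e$. So only $g_1$ can split
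any of the pairs, and it splits at most two.

\item \emph{After renaming $a,b,c$, some edge $h$ splits $ac$ and is free
for $bc$.} One of the three pairs is not split by $w_1$. As the instance
is reduced, it is split by an edge $h$. Then $h$ splits exactly two of
the pairs, which we name $ab$ and $ac$. The chain $e,h$ shows that $h$ is
free for $bc$.
\end{itemize}

By Proposition~\ref{enter} there are $x',y'\in A$ with $x\reach x'$ and
$y'\reach y$, such that $x'$ splits $ab$ and $y'$ splits $bc$. Write
$x'+y'$ as a sum of edges and group the terms:
\begin{equation}\label{group}
 x'+y'=s_{ab}+s_{ac}+s_{bc},
\end{equation}
where $s_P$ is a sum of edges free for $P$. The state $x'+s_{ab}$ splits
$ab$, and hence exactly one of $ac,bc$. Put $t=\emptyset$ if it splits
$ac$, and $t=h$ if it splits $bc$. Then
\begin{equation}\label{schedule}
 x'\ \reach\ x'+s_{ab}\ \reach\ x'+s_{ab}+t\ \reach\
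 x'+s_{ab}+t+s_{ac}\ \reach\ y'.
\end{equation}
Indeed, the first step uses the pair $ab$. The second is trivial or uses
$bc$, and in both cases it ends in a state that splits $ac$. The third
uses $ac$. It ends in $y'+s_{bc}+t$, which splits $bc$ because $y'$ does
and $s_{bc}+t$ is a sum of edges free for $bc$. The last step uses $bc$
to add that sum. Thus $x\reach y$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{main}]
If $w_2\notin A$, both answers are negative. Otherwise delete twins as in
Section~\ref{twins}. Reachability is trivial if $w_2=w_1$, and otherwise
it is decided by Theorem~\ref{structure}. The same theorem gives the
recurrent states of the reduced instance:
\begin{enumerate}
\item If $\emptyset\in A$, the only recurrent state is $\emptyset$. It is
reachable from all of $A$, and no move leaves it.
\item If $\emptyset\notin A$ and some edge has at least three vertices,
the recurrent states are those of $A\setminus\{V\}$. They are reachable
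from all of $A$, whereas $V$ is unreachable after the first move.
\item If $\emptyset\notin A$ and all edges have at most two vertices, the
recurrent states are the states of least size in $A$. These are the
singletons. Indeed, summing along paths shows that $W$ contains all sets
of even size, so $A$ consists of all sets of odd size.
\end{enumerate}
The algorithm performs two Gaussian eliminations, compares pairs of
vertices to find twins, and counts the elements of edges and states. It
therefore runs in polynomial time.
\end{pf}

\section{Application to Social Balance}

Let the edges of a finite simple graph $G$ be labeled $\pm1$. A triangle
is \emph{balanced} if the product of its labels is $1$. A move of the
nondeterministic \emph{triad dynamics} changes the sign of one edge of an
imbalanced triangle. Edges lying in no triangle never change, so we
discard them.

The \emph{triadic dual} \cite{ist09} has the triangles of $G$ as
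vertices. Each edge of $G$ gives a hyperedge, consisting of the triangles
that contain it. The set of imbalanced triangles then evolves by
hyperedge switching. Our proof controls the labeling itself, and not only
this set.

\begin{theorem}
Suppose that every edge of $G$ lies in a triangle, some edge lies in at
least three, and the triadic dual is connected. For distinct labelings
$\sigma$ and $\tau$, the triad dynamics can lead from $\sigma$ to $\tau$
if and only if $\sigma$ has an imbalanced triangle and $\tau$ has a
balanced one.
\end{theorem}

\begin{pf}
Every move turns an imbalanced triangle into a balanced one, which gives
necessity. For sufficiency, note that the dual has no twins, since
distinct triangles have different edge sets. We follow Part 2 of the
proof of Theorem~\ref{structure}, taking for $x,y$ the sets of imbalanced
triangles of $\sigma,\tau$, and $w_1=x$. (The sufficiency argument there
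does not use $x\ne y$.)

The moves of Proposition~\ref{enter} lead from $\sigma$ to some labeling
$\sigma'$, and from some labeling $\tau'$ to $\tau$. In (\ref{group}),
use the sum over the edges on which $\sigma'$ and $\tau'$ differ. By the
induction in Proposition~\ref{free}, each application of that proposition
has the net effect of changing the sign of $f$ alone. The two additions
of $t$ cancel. Hence (\ref{schedule}) leads from $\sigma'$ to $\tau'$.
\end{pf}

\section{Conclusions}

Once twins are removed, hyperedge switching on a connected hypergraph
behaves in one of two ways. On a graph, possibly with loops, it is an
annihilating walk and the number of balls cannot grow. If there is even
one larger edge, the only obstructions beyond linear algebra are that the
empty state cannot be left and the full state cannot be entered. These
results concern the nondeterministic process. We have not addressed the
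mixing time of its random version, a problem raised in \cite{ist09}.

\end{document}
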